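# The Price of a Wrong Object: Tight Robustness Bounds for Object-Oriented POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that models many objects will model some of them badly. A factored belief confines such a mistake to one object during tracking, but planning can spread it, because all objects share the robot's actions. We determine how far it must spread. Consider $n$ independent objects, each with return in $[0,1]$. One wrongly modeled object can cost an exact expected-value planner $\Omega(n)$. For the best planner, the worst-case cost of $k$ wrongly modeled objects is $\Theta(k\log(2n/k))$, with no dependence on the horizon or on the state, action, and observation spaces. The upper bound rests on a new concentration inequality: relative to the optimal value, every policy satisfies the Chernoff upper tail bound and some policy satisfies the lower one, with the exact Poisson constants. We also obtain a particle bound independent of $n$ and a tight bound on the cost of factoring a correlated belief.

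## Introduction

A search robot may be told to find a hundred items, one of which has left the building. Its model is then correct for ninety-nine objects and wrong for one, and it does not know which. We would like the resulting loss to be comparable to the worth of one item.

Object-oriented POMDPs (OO-POMDPs) appear suited to such a guarantee. The OO-POMCP planner keeps a separate belief for each object [Wandzel *et al.*, 2019], and Wandzel, Kim, Tellex and Oh [n.d.] argue that this makes planning robust to the number of objects. Their analysis assumes that a policy's value is a sum of single-object terms. That assumption can fail even when the objects are independent and the rewards are additive. A policy that keeps searching for one item spends resources that belong to the others.

This paper asks: **if $k$ of the $n$ object models are wrong, how much reward must be lost?**

We first give a planner that loses $O(k\log(2n/k))$ in every factored OO-POMDP, whatever form the errors take. It has one risk-aversion parameter per object, and it doubles that parameter when the object's observations have moved the value too far. The same guarantee holds when many small errors sum to $k$.

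We then analyze a multi-object search domain in which every planner loses $\Omega(k\log(2n/k))$. In the same domain, one wrong object costs every policy that is optimal for the model at least $n/4$.

These results concern decision quality. Our planner evaluates a forward search tree exactly, and we make no claim that it is computationally efficient.

## Related Work

The simulation lemma [Kearns and Singh, 2002] and its counterparts for incorrect priors [Kara and Yüksel, 2019; Simchowitz *et al.*, 2021] multiply a total variation error of the joint model by at least the range of the joint return. One wrong object can make that error equal to one, so these bounds are trivial already at $k=1$. Robust MDPs can limit how many parameters deviate [Mannor *et al.*, 2012], but that work concerns computing a robust policy. We know of no earlier $o(n)$ bound for one wrong object that is uniform in the horizon.

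For a general bounded objective on a product of $n$ distributions with support size $K$, accuracy $\alpha$ takes $\Theta(nK/\alpha^2)$ samples [Guo *et al.*, 2021]. We remove the factor $n$ for the average return of an OO-POMDP. Strong sample and corruption guarantees are known for online allocation, where each request is handled once [Argue *et al.*, 2022; Faw *et al.*, 2026]. For heterogeneous weakly coupled MDPs, Wu *et al.* [2026] give an efficient planner whose sample bound per arm is quadratic in $n$. Their average-reward setting differs from ours. McAllester and Singh [1999] bound the planning error caused by simplified beliefs.

Several of our tools have precedents.

- Exponential backups go back to Howard and Matheson [1972]. Their link to relative entropy robustness is classical [Petersen *et al.*, 2000], and Uppal and Wang [2003] give different sources of uncertainty different parameters.
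- Comparing values with and without one participant is the idea behind the dynamic pivot mechanism [Bergemann and Välimäki, 2010].
- Charging participants for the value changes they cause appears in [Athey and Segal, 2013; Csóka, 2021]. Csóka [2025] also ignores a participant whose budget is exhausted.
- Our concentration proof follows the entropy method for self-bounding functions [Boucheron *et al.*, 2000], which already covers the case where all randomness is observed before a single decision. For a class of sequential problems, Arlotto *et al.* [2014] bound the variance of the optimal return in terms of its mean.

What is new here is an entropy bound for each object that survives arbitrarily many decisions and unequal risk parameters, together with the planner it makes possible.

## Preliminaries

### Factored OO-POMDP

There are $n$ objects and $H$ rounds, and all sets are finite. In each round the agent picks an action, and then objects $1,\dots,n$ each emit an observation, in that order. Histories therefore form a tree with *decision nodes* and *$i$-nodes*, at which object $i$ emits.

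At an $i$-node $h$ the observation has law $p_i(\cdot\mid h)$. This law depends on $h$ only through the actions and object $i$'s earlier observations. A product initial belief with per-object transition and observation functions gives kernels of this form. At histories of probability zero we fix the kernels arbitrarily, subject to the same restriction.

Object $i$ has a total return $R_i\in[0,1]$, which may be discounted and may depend on its hidden trajectory and on all the actions. We append $R_i$ to the object's last observation. No action follows, so this gives policies no extra power.

Let $R=\sum_iR_i$ and $M=(p_1,\dots,p_n)$. For a possibly randomized policy $\pi$, define

$$V_\pi(M)=\mathbb E_\pi R,\qquad V^*(M)=\max_\pi V_\pi(M),\qquad \mathrm{Loss}(\pi)=V^*(M)-V_\pi(M).$$

### Model Error

The planner is given a model $\widehat M=(\hat p_1,\dots,\hat p_n)$ and acts in $M$. Let $\sigma$ range over deterministic policies that read only object $i$'s observations. Let $P_i^\sigma$ and $\widehat P_i^\sigma$ be the laws of that object's observation sequence in the two models. The errors of object $i$ in total variation and squared Hellinger distance are

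$$\delta_i=\max_\sigma \tfrac12\sum_z\big|P_i^\sigma(z)-\widehat P_i^\sigma(z)\big|,\qquad d_i^2=\max_\sigma\sum_z\Big(\sqrt{P_i^\sigma(z)}-\sqrt{\widehat P_i^\sigma(z)}\Big)^2 .$$

A correct object has $\delta_i=0$, and every object has $\delta_i\le1$. If only the initial belief is wrong, data processing bounds both errors by the corresponding distances between the beliefs.

### Risk-Sensitive Backups

Fix a model and nonzero reals $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$. Define $W=W^{\boldsymbol\lambda}$ by $W=R$ at leaves, by $W(h)=\max_aW(ha)$ at decision nodes, and by

$$W(h)=-\frac1{\lambda_i}\ln\sum_o p_i(o\mid h)\,e^{-\lambda_iW(ho)}\qquad\text{at $i$-nodes.}\tag{1}$$

A larger $\lambda_i$ means more pessimism about object $i$.

## Graded-Trust Planning

The planner takes $\widehat M$ and an integer $J\ge0$, and sets $\varepsilon=2^{-J}$. It keeps an internal history $h$ and computes $W$ in $\widehat M$. Each object starts with parameter $\lambda_i=\varepsilon$ and an *account* $S_i=0$.

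1. At a decision node, take an action maximizing $W^{\boldsymbol\lambda}(ha)$ and append it to $h$.
2. At an $i$-node, if $i$ is not retired, read the real observation $o$. Add $W^{\boldsymbol\lambda}(ho)-W^{\boldsymbol\lambda}(h)$ to $S_i$ and append $o$.
3. If now $|S_i|\ge3$, reset $S_i$ to zero. Then double $\lambda_i$ if $\lambda_i<1$, and otherwise *retire* object $i$.
4. At an $i$-node of a retired object, ignore the real observation and append one drawn from $\hat p_i(\cdot\mid h)$.

Call this policy $\pi_J$. Each object has at most $J+1$ accounts to spend, which limits the damage it can do.

The difficulty is that a wrong object can steer the agent into histories where correct objects also trigger step 3. Risk aversion compensates for this. Under (1), a correct object's account drifts upward in proportion to its variance, and the drift pays for its false alarms.

## Theoretical Analysis

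We state the loss bound first, then the two facts behind it, and then a consequence for belief factorization. Proofs are in the Appendix.

### Planning Loss Bound

**Theorem 1.** *For all factored models $M,\widehat M$ and every integer $J\ge0$, with $\varepsilon=2^{-J}$,*

$$\mathrm{Loss}(\pi_J)\le\varepsilon V^*(M)+\sum_{i=1}^n\min\Big\{(16J+20)\,\delta_i,\ \frac{16\,d_i^2}{\varepsilon}\Big\}.\tag{2}$$

The first term is the cost of caution when the model is correct. The second charges each object for its own error only. Neither involves the horizon.

**Corollary 1.** *If $\sum_i\delta_i\le k$ with $0<k\le n$, then $J=\lceil\log_2(n/k)\rceil$ gives*

$$\mathrm{Loss}(\pi_J)\le k\big(16\log_2(n/k)+37\big).$$

This follows from (2) because $\varepsilon V^*\le k$. If $k$ is unknown, $J=\lceil\log_2n\rceil$ gives loss at most $1+k(16\log_2n+36)$ for all $k$ at once.

**Corollary 2.** *Suppose the dynamics are known and each object has at most $K$ initial states. Replace each initial belief by the empirical law of $N$ independent particles. For a suitable $J$, the expected loss per object is at most $9\sqrt{K/N}$.*

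Indeed, squared Hellinger distance is at most $\chi^2$ divergence, so $\mathbb E\,d_i^2\le K/N$. If $N\ge16K$, choose $\varepsilon$ within a factor $\sqrt2$ of $4\sqrt{K/N}$ in (2). Otherwise the claim is trivial. Thus $O(K/\alpha^2)$ particles per object give loss $\alpha$ per object, for every $n$ and $H$.

### Sensitivity and Concentration

The first fact is that distrusting one object is cheap, however often that object is observed.

**Lemma 1.** *Let $\boldsymbol\lambda\in(0,1]^n$.*

*(a) At every $i$-node $h$ and for every observation $o$, $|W(ho)-W(h)|\le1$.*

*(b) Raising one coordinate $\lambda_i$ by $s$, within $(0,1]$, lowers $W(h)$ by at most $s$ at every node $h$.*

The second fact is that the initial caution is cheap as well.

**Theorem 2.** *In every factored OO-POMDP and for every $\lambda>0$,*

$$\min_\pi\mathbb E_\pi e^{-\lambda R}\le\exp\big(-(1-e^{-\lambda})V^*\big),\qquad \max_\pi\mathbb E_\pi e^{\lambda R}\le\exp\big((e^{\lambda}-1)V^*\big).\tag{3}$$

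The right-hand sides are the exponential moments of a Poisson variable with mean $V^*$. They are the best possible bounds in terms of $V^*$, as independent Bernoulli$(V^*/n)$ returns show when $n\to\infty$.

The theorem does not follow from the usual Chernoff bound, because a policy can make all the $R_i$ equal. As an example of its content, take binary returns and let $\lambda\to\infty$. If some strategy rescues $v$ survivors on average, then some strategy rescues at least one with probability at least $1-e^{-v}$.

### The Cost of Factoring a Belief

Now let the objects evolve independently from an arbitrary joint initial belief $b$. The planner replaces $b$ by the product of its marginals $b_i$. Loss is measured against the best policy for $b$.

**Theorem 3.** *If $\mathrm{KL}(b\,\|\prod_ib_i)\le I$, then a policy depending only on the factored model and $I$ has loss at most $3\sqrt{nI}$. For even $n$ and $I\le n/2$, no such policy can guarantee loss below $\sqrt{nI/8}$.*

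Pinsker's inequality gives only $O(n\sqrt I)$. Theorem 3 shows that dependencies totaling $o(n)$ nats can be discarded at vanishing cost per object.

## Evaluation on Multi-Object Search

We evaluate planners analytically on a simple search domain. There are $H=4n$ rounds, and the actions are `LOOK`$(i)$ and `WAIT`. In $\widehat M$, each look at an unfound object finds it with probability $1/2$, and the outcome is observed. If $T$ looks are made in total, then

$$R_i=\tfrac12\mathbf 1[i\text{ found}]+\tfrac12-\frac{T}{8n}\in[0,1].$$

In the true model $M_B$, the objects in a set $B$ are missing and are never found. All other objects are modeled correctly.

**Theorem 4.**

*(a) If $|B|=1$, every policy that is optimal for $\widehat M$ has loss at least $n/4$ in $M_B$.*

*(b) For every policy and every integer $1\le k\le n/4$, some $B$ of size $k$ gives loss at least $\frac k{24}\log_2\frac n{2k}$.*

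For $k>n/4$, apply (b) with $\lfloor n/4\rfloor$ missing objects. Together with Corollary 1, this shows that **the minimax loss from at most $k$ wrong objects is $\Theta(k\log(2n/k))$** for $n\ge4$ and $1\le k\le n$.

In part (a), every observation is possible under the model, and both tracking and search are exact. More simulations therefore cannot remove the failure.

## Conclusion

Factoring a belief does not by itself contain a modeling error, but it allows a suitable planner to do so. The price of one wrong object falls from order $n$ to order $\log n$, and it can fall no further.

Our bounds require independent dynamics and bounded per-object returns. They do not cover, for example, a collision that ends the episode for every object. It remains open how much of the guarantee survives when the backups (1) are estimated by Monte Carlo tree search.

## Appendix

### A. Proof of Theorem 1

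We use Lemma 1 and Theorem 2, which are proved independently in Appendix B.

**Accounting.** For $\ell=0,\dots,J$ put $\mu_\ell=2^\ell\varepsilon$. Stage $\ell$ of object $i$ is the period in which $\lambda_i=\mu_\ell$ and $i$ is not retired. Let $S_{i\ell}$ be the account of that stage. It is zero before the stage, and afterwards it is frozen at its value before the reset. By Lemma 1(a), $|S_{i\ell}|\le4$. At the end of the episode set

$$Y_i=\sum_{\ell=0}^J\Big(S_{i\ell}-\mu_\ell\mathbf 1\big[|S_{i\ell}|\ge3\big]\Big)\in[-4J-6,\ 4J+4].$$

Follow $W^{\boldsymbol\lambda}(h)$ through the run. Actions leave it unchanged, and each real observation that is read changes it by the amount added to an account. Let $G$ be the sum of the changes caused by simulated observations. Doubling a parameter from $\mu_\ell$ lowers it by at most $\mu_\ell$, by Lemma 1(b).

At the end, $W^{\boldsymbol\lambda}(h)$ is the return of the internal history. This exceeds the real return by at most $1=\mu_J$ per retired object. So on every run

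$$R\ge W_0+\sum_iY_i+G,\tag{4}$$

where $W_0$ is the initial value.

With all parameters equal to $\varepsilon$, the recursion (1) gives $W_0=-\varepsilon^{-1}\ln\min_\pi\mathbb E_\pi e^{-\varepsilon R}$, computed in $\widehat M$. By Theorem 2, $W_0\ge(1-\varepsilon/2)V^*(\widehat M)$.

Also by (1), the increment $x(o)=W(ho)-W(h)$ at an $i$-node satisfies

$$\sum_o\hat p_i(o\mid h)\,e^{-\lambda_ix(o)}=1.\tag{5}$$

Jensen's inequality then gives $\mathbb EG\ge0$.

**A correct object pays for itself.** Generate every real and simulated observation from its own independent random seed. Fix $i$, and condition on all seeds except those of object $i$'s real observations. The planner and the other objects now form a deterministic policy $\sigma$ for object $i$. The variable $Y_i$ is a fixed function of that object's real observation sequence, whose law is $P=P_i^\sigma$.

We first evaluate this function under $\widehat P=\widehat P_i^\sigma$. Using the running accounts, define

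$$Z=\prod_{\ell=0}^J\Big(\frac{1+e^{-\mu_\ell S_{i\ell}}}2\Big)^{\varepsilon/\mu_\ell}.$$

The process $Z$ starts at 1. It changes only when a real observation of $i$ is read, and then only the factor of the current stage changes. Before retirement, the internal history contains the real actions and the real observations of $i$. Hence under $\widehat P$ the next observation has law $\hat p_i(\cdot\mid h)$. By (5) and the concavity of $t\mapsto t^{\varepsilon/\mu_\ell}$, $Z$ is a $\widehat P$-supermartingale.

Now $(1+e^{-\mu S})/2=e^{-\mu S/2}\cosh(\mu S/2)$. The hyperbolic cosine is always at least 1. For $0<\mu\le1$ and $|S|\ge3$, it is at least $1+9\mu^2/8\ge e^{\mu^2/2}$. So the final value of $Z$ is at least $L:=e^{-\varepsilon Y_i/2}$, and

$$\mathbb E_{\widehat P}L\le1.\tag{6}$$

**Change of law.** By (6) and Jensen's inequality, $\mathbb E_{\widehat P}Y_i\ge0$. Since $Y_i$ lies in an interval of length $8J+10$,

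$$\mathbb E_PY_i\ge-(8J+10)\delta_i.\tag{7}$$

For the Hellinger bound, note that $\ln L\le(2J+3)2^{-J}\le3$. The function $4-16/(t+3)-\ln t$ decreases on $(0,1]$, increases on $[1,9]$, and decreases afterwards. It is zero at $t=1$ and positive at $t=e^3$, so it is nonnegative on $(0,e^3]$. Combining this with the AM–GM inequality gives, pointwise,

$$P\ln L\le4P-\frac{16P}{L+3}\le4P-8\sqrt{P\widehat P}+(L+3)\widehat P=4\big(\sqrt P-\sqrt{\widehat P}\big)^2+(L-1)\widehat P.$$

Summing and using (6) gives $\mathbb E_P\ln L\le4d_i^2$, that is,

$$\mathbb E_PY_i\ge-8d_i^2/\varepsilon.\tag{8}$$

**Combining the bounds.** Let $\mathcal E=\sum_i\min\{(8J+10)\delta_i,\ 8d_i^2/\varepsilon\}$. Averaging (7) and (8) over the seeds and substituting in (4) gives

$$V_{\pi_J}(M)\ge(1-\varepsilon/2)V^*(\widehat M)-\mathcal E.\tag{9}$$

The quantity $\mathcal E$ is symmetric in the two models. Applying (9) with their roles exchanged shows that $V^*(\widehat M)\ge(1-\varepsilon/2)V^*(M)-\mathcal E$. Substituting this into (9) yields $V_{\pi_J}(M)\ge(1-\varepsilon)V^*(M)-2\mathcal E$, which is (2). ∎

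### B. Proofs of Lemma 1 and Theorem 2

In this section the $\lambda_j$ are arbitrary nonzero reals.

**Marginal contributions.** Define $W_{-i}$ by the same recursion as $W$, with leaf values $R-R_i$. Put $D_i=W-W_{-i}$. Every backup is monotone and commutes with adding a constant, so $0\le D_i\le1$ at all nodes.

By backward induction, $W_{-i}$ does not depend on object $i$'s observations. Its leaf values and the other objects' kernels do not depend on them, and all children of an $i$-node have the same value.

At an $i$-node $h$, both $W(h)$ and $W(ho)$ therefore lie in $[W_{-i}(h),W_{-i}(h)+1]$. This proves Lemma 1(a).

**The tilted law.** Fix a node $h$ and a deterministic policy $\pi$ that maximizes $W$ at every decision node. Let $q$ be the law of the path from $h$ that follows $\pi$ and, at a $j$-node $g$, draws $o$ with probability

$$q(o\mid g)=p_j(o\mid g)\,e^{-\lambda_j(W(go)-W(g))}.$$

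Define

$$\kappa_i=-\frac1{\lambda_i}\,\mathbb E_q\sum_{i\text{-nodes }g}\big(W(go)-W(g)\big),$$

where the sum runs along the path. Thus $\lambda_i^2\kappa_i$ is the relative entropy of the tilt spent on object $i$. Telescoping gives

$$\mathbb E_qR=W(h)-\sum_i\lambda_i\kappa_i.\tag{10}$$

Let $W_\pi$ denote the recursion with its actions fixed to $\pi$. The backup (1) at an $i$-node $g$ has derivative $q(o\mid g)$ with respect to the value of child $o$. Its explicit derivative with respect to $\lambda_i$ is $\lambda_i^{-1}\sum_oq(o\mid g)(W(go)-W(g))$. By the chain rule, $\partial W_\pi(h)/\partial\lambda_i=-\kappa_i$.

The value $W(h)$ is the maximum of finitely many smooth functions $W_{\pi'}(h)$. It is therefore Lipschitz along any closed parameter segment on which no coordinate vanishes. At interior points of differentiability, its derivative equals that of any maximizer. Hence, almost everywhere along such a segment,

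$$dW(h)=-\sum_i\kappa_i\,d\lambda_i.\tag{11}$$

**The entropy bound for one object.** Let $\psi_\lambda(x)=(e^{\lambda x}-1-\lambda x)/\lambda^2$. This function is nonnegative, convex, zero at $0$, and increasing on $[0,\infty)$. It satisfies $\psi_\lambda''-\lambda\psi_\lambda'=1$. We claim that for every nonzero $\Lambda\ge\max_j\lambda_j$,

$$\kappa_i\le\mathbb E_q\psi_\Lambda(R_i)\le\psi_\Lambda(1)\,\mathbb E_qR_i.\tag{12}$$

The second inequality is convexity. For the first, we use the following inequality, valid for nonzero $\lambda\le\Lambda$ and $y,\,y+x\ge0$:

$$\psi_\Lambda(y+x)-\psi_\Lambda(y)\ge\psi_\Lambda'(y)\,\frac{e^{\lambda x}-1}\lambda+\psi_\lambda(x).\tag{13}$$

To verify it, let $f(x)$ be the left side minus the right side. Then $f(0)=f'(0)=0$ and

$$f''-\lambda f'=(\Lambda-\lambda)\psi_\Lambda'(y+x)\ge0.$$

So $e^{-\lambda x}f'(x)$ is nondecreasing and vanishes at $0$. Hence $f$ has its minimum at $0$, proving (13).

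Now follow $\psi_\Lambda(D_i)$ along a path drawn from $q$. At a decision node, $W$ is unchanged and $W_{-i}$ cannot increase. So $\psi_\Lambda(D_i)$ cannot decrease.

At a $j$-node $g$, let $x=D_i(go)-D_i(g)$. The recursion for $W_{-i}$ gives

$$\mathbb E_q[e^{\lambda_jx}\mid g]=\sum_op_j(o\mid g)\,e^{-\lambda_j(W_{-i}(go)-W_{-i}(g))}=1.$$

By (13), the expected increase of $\psi_\Lambda(D_i)$ is at least $\mathbb E_q[\psi_{\lambda_j}(x)\mid g]\ge0$. When $j=i$, we have $x=W(go)-W(g)$, and this lower bound equals $-\mathbb E_q[x\mid g]/\lambda_i$.

Summing along the path, and using $D_i=R_i$ at the leaves, gives $\mathbb E_q\psi_\Lambda(R_i)-\psi_\Lambda(D_i(h))\ge\kappa_i$. This proves (12).

**Proof of Lemma 1(b).** Taking $\Lambda=1$ in (12) gives $\kappa_i\le e-2<1$. Now integrate (11). ∎

**Proof of Theorem 2.** Set all parameters equal to $\lambda\ne0$, and let $w(\lambda)$ be the value at the root. Then

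$$w(\lambda)=\max_\pi\Big(-\frac1\lambda\ln\mathbb E_\pi e^{-\lambda R}\Big),\qquad\lim_{\lambda\to0}w(\lambda)=V^*.$$

Randomized policies are mixtures of deterministic ones and do not change this maximum.

Put $\kappa=\sum_i\kappa_i$. By (10) and (12) with $\Lambda=\lambda$, we have $\kappa\le\psi_\lambda(1)(w-\lambda\kappa)$. Since $1+\lambda\psi_\lambda(1)=(e^\lambda-1)/\lambda>0$, equation (11) gives, almost everywhere,

$$-w'=\kappa\le\Big(\frac1\lambda-\frac1{e^\lambda-1}\Big)w=-\frac{c'}c\,w,\qquad\text{where }c(\lambda)=\frac{1-e^{-\lambda}}\lambda>0.$$

Thus the locally Lipschitz function $w/c$ is nondecreasing on each half-line, and it tends to $V^*$ at $0$. It follows that $w\ge cV^*$ for $\lambda>0$ and $w\le cV^*$ for $\lambda<0$. These are the two inequalities in (3). ∎

### C. Proof of Theorem 3

The upper bound is trivial if $I=0$ or $I>n/2$. Otherwise put $\lambda=\sqrt{2I/n}\le1$. Let $v\le n$ be the optimal value of the factored model.

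For any policy, data processing bounds by $I$ the divergence of the true history law $P$ from the factored history law $\widehat P$. The Donsker–Varadhan inequality then gives $\mathbb E_Pf\le I+\ln\mathbb E_{\widehat P}e^f$ for every function $f$.

Apply this with $f=\lambda R$ to the best policy for $b$. Apply it with $f=-\lambda R$ to the policy $\pi$ that minimizes $\mathbb E_{\widehat P}e^{-\lambda R}$. By Theorem 2,

$$\lambda V^*(b)\le I+(e^\lambda-1)v,\qquad\lambda V_\pi(b)\ge(1-e^{-\lambda})v-I.$$

Since $2\cosh\lambda-2\le1.1\lambda^2$ for $0<\lambda\le1$, the loss is at most $2I/\lambda+1.1\lambda n\le3\sqrt{nI}$.

For the lower bound, group the objects into independent pairs of uniform signs. Let $\rho=\sqrt{2I/n}$. Either every pair has correlation $\rho$, or every pair has correlation $-\rho$. Both beliefs have the same marginals. Since $\mathrm{KL}\le\chi^2=\rho^2$ for each pair, both have divergence at most $I$ from the product.

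The agent sees the first sign of every pair and then guesses all the second signs in one action. Each second object pays 1 for a correct guess. The optimal value is $n(1+\rho)/4$ under both beliefs, while any fixed policy averages $n/4$ over the two. One of them therefore gives loss at least $n\rho/4=\sqrt{nI/8}$. ∎

### D. Proof of Theorem 4

Let $|B|=k$, and let $F$ be the number of objects found. Let $T_0$ count the looks at missing or already found objects. Every other look succeeds with probability $1/2$, so $\mathbb E(T-T_0)=2\,\mathbb EF$. Since $R=n/2+F/2-T/8$,

$$V_\pi(M_B)=\frac n2+\frac{\mathbb EF}4-\frac{\mathbb ET_0}8.\tag{14}$$

A policy that knows $B$ achieves $T_0=0$ and $F=\min(X,n-k)$, where $X\sim\mathrm{Bin}(4n,\tfrac12)$. We have

$$\mathbb E(n-k-X)_+\le\mathbb E\,2^{\,n-1-X}=\tfrac12(81/128)^n<\tfrac13.$$

Therefore

$$V^*(M_B)\ge\frac n2+\frac{n-k}4-\frac1{12}.\tag{15}$$

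**(a)** In $\widehat M$, consider a history with $r\ge1$ rounds left and $m\ge1$ unfound objects. By the calculation behind (14), the best expected further gain is $\frac14\mathbb E\min(\mathrm{Bin}(r,\frac12),m)$. This is strictly increasing in $r$, so `WAIT` is strictly suboptimal there.

Every history that a policy can reach in $M_B$ also has positive probability under that policy in $\widehat M$. The missing object is never found, so a policy optimal for $\widehat M$ looks in all $4n$ rounds. Its return is $F/2\le(n-1)/2$. By (15), its loss is at least $n/4$.

**(b)** Choose $B$ uniformly among the sets of size $k$. By averaging over the policy's randomness, it suffices to bound the expected loss of a deterministic policy.

For a complete history $z$, let $U(z)$ be the set of unfound objects and $T_B(z)$ the number of looks at $B$. The laws of $z$ in $M_B$ and $\widehat M$ satisfy

$$P_B(z)=\widehat P(z)\,2^{T_B(z)}\,\mathbf 1[B\subseteq U(z)].$$

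Averaging over $B$ and over $z\sim P_B$,

$$\mathbb E\,2^{-T_B-|U|}=\binom nk^{-1}\sum_z\widehat P(z)\,2^{-|U(z)|}\binom{|U(z)|}k\le\binom nk^{-1}.$$

By Jensen's inequality, $\mathbb E[T_B+|U|]\ge\log_2\binom nk\ge k\log_2(n/k)$.

Finally, $T_0\ge T_B$ and $|U|-k=n-k-F\ge0$. By (14) and (15), the average loss is at least

$$\frac{\mathbb E|U|-k}4+\frac{\mathbb ET_B}8-\frac1{12}\ \ge\ \frac k8\log_2\frac n{2k}-\frac1{12}\ \ge\ \frac k{24}\log_2\frac n{2k}.$$

The last step uses $k\log_2(n/2k)\ge1$. ∎

## References

[Argue *et al.*, 2022] C. J. Argue, A. Gupta, M. Molinaro, and S. Singla. Robust secretary and prophet algorithms for packing integer programs. In *SODA*, 2022.

[Arlotto *et al.*, 2014] A. Arlotto, N. Gans, and J. M. Steele. Markov decision problems where means bound variances. *Operations Research*, 62(4):864–875, 2014.

[Athey and Segal, 2013] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81(6), 2013.

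[Bergemann and Välimäki, 2010] D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 78(2), 2010.

[Boucheron *et al.*, 2000] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16(3), 2000.

[Csóka, 2021] E. Csóka. A robust efficient dynamic mechanism. arXiv:2110.15219, 2021.

[Csóka, 2025] E. Csóka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727, 2025.

[Faw *et al.*, 2026] M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

[Guo *et al.*, 2021] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *COLT*, 2021.

[Howard and Matheson, 1972] R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7), 1972.

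[Kara and Yüksel, 2019] A. D. Kara and S. Yüksel. Robustness to incorrect priors in partially observed stochastic control. *SIAM Journal on Control and Optimization*, 57(3), 2019.

[Kearns and Singh, 2002] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[Mannor *et al.*, 2012] S. Mannor, O. Mebel, and H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML*, 2012.

[McAllester and Singh, 1999] D. A. McAllester and S. Singh. Approximate planning for factored POMDPs using belief state simplification. In *UAI*, 1999.

[Petersen *et al.*, 2000] I. R. Petersen, M. R. James, and P. Dupuis. Minimax optimal control of stochastic uncertain systems with relative entropy constraints. *IEEE Transactions on Automatic Control*, 45(3), 2000.

[Simchowitz *et al.*, 2021] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, and R. E. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. In *NeurIPS*, 2021.

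[Uppal and Wang, 2003] R. Uppal and T. Wang. Model misspecification and underdiversification. *Journal of Finance*, 58(6), 2003.

[Wandzel *et al.*, 2019] A. Wandzel, Y. Oh, M. Fishman, N. Kumar, L. L. S. Wong, and S. Tellex. Multi-object search using object-oriented POMDPs. In *ICRA*, 2019.

[Wandzel, Kim, Tellex and Oh, n.d.] A. Wandzel, S. Kim, S. Tellex, and Y. Oh. OO-POMCP: Robust multi-object planning for object-oriented POMDPs. Manuscript.

[Wu *et al.*, 2026] T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
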